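\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{\textbf{Simultaneous diagonalization via congruence with $d$ extra variables, with consequences for quadratic optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we are given $m$ real quadratic forms in $n$ variables, with no common kernel. Nguyen, Nguyen, Le and Sheu showed how to decide whether they are simultaneously diagonalizable via congruence (SDC), that is, whether they are combinations of $n$ common squares. We treat $n+d$ squares, which amounts to being SDC after $d$ variables are added. For $d=1$ we decide this in deterministic polynomial time for every rational input, singular or not. For every fixed $d$ we decide it in polynomial time, and construct the enlarged matrices, provided that one of the forms has a bounded number of nonpositive eigenvalues. Neither result needs genericity, uniqueness of the squares, or a bound on $m$. For every fixed $d$ and every input, we also reduce the question to collections of $2d+3$ matrices.
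\end{abstract}

\section{Introduction}

Write $\cS^n$ for the real symmetric matrices of order $n$, and consider a collection $\cC=\{C_1,\ldots,C_m\}\subset\cS^n$. It is \emph{simultaneously diagonalizable via congruence} (SDC) if one nonsingular real $R$ makes every $R^TC_iR$ diagonal. A quadratically constrained quadratic program (QCQP) with SDC matrices is separable in suitable coordinates. Hiriart-Urruty \cite{HU} asked for a usable test of this property. Jiang and Li \cite{JL} treated pairs, and larger collections under a semidefiniteness assumption. Nguyen, Nguyen, Le and Sheu \cite{NNLS} settled the general case. They proved that, when $C_1$ is nonsingular, $\cC$ is SDC if and only if
\begin{itemize}
\item[(N1)] every $C_1^{-1}C_i$ is diagonalizable by a real similarity, and
\item[(N2)] every $C_jC_1^{-1}C_i$ is symmetric,
\end{itemize}
and they reduced singular collections to nonsingular ones. Complex and Hermitian versions are in \cite{BMV,LN}. He and Kressner \cite{HK} showed that two random combinations of an SDC collection suffice to find the congruence.

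These tests give nothing once the answer is negative, even when a single extra variable would make the problem separable. For this reason Wang and Jiang \cite{WJ} introduced a hierarchy whose level $d=0$ is SDC. An \emph{extension} of $\cC$ is a collection $\{\hat C_1,\ldots,\hat C_m\}\subset\cS^{n+d}$ in which $C_i$ is the leading block of $\hat C_i$. The collection $\cC$ is \emph{$d$-restricted SDC} ($d$-RSDC) if it has an SDC extension of order $n+d$.

Let us review what is known for $d\ge1$. Wang and Jiang proved that a pair is $1$-RSDC when $C_1^{-1}C_2$ has simple eigenvalues, and they gave obstructions for triples. Kaliuzhnyi-Verbovetskyi, Spitkovsky and Woerdeman \cite{KSW} determined when two symmetric matrices can be made to commute by adding one row and column. This is the case $d=1$, $m=3$, with $\hat C_1$ required to be the identity. Numerical methods for larger commuting extensions appear in \cite{DST}. The question is also one of tensor decomposition. There, the algorithms of Koiran \cite{Ko}, of Kothari, Moitra and Wein \cite{KMW}, and of Sivan \cite{Si} let $d$ grow with $n$, but assume genericity or rank conditions that force a unique decomposition. To our knowledge, no polynomial-time test for arbitrary collections was known at any level $d\ge1$, and none for $d\ge2$ even under the assumption $C_1\succ0$. General methods of real algebraic geometry take exponential time, because an extension has at least $mnd$ unknown entries.

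In this paper the input is rational, both $m$ and $n$ are unbounded, and ``polynomial time'' means deterministic polynomial bit complexity. We decide the $d$-RSDC property in polynomial time in each of the following cases.
\begin{itemize}
\item[(a)] $d\le1$, and $\cC$ is arbitrary (Theorem \ref{t:one}). The case $d=0$ is the problem solved in \cite{NNLS}.
\item[(b)] $d$ is any fixed number, and $C_1$ has a bounded number of nonpositive eigenvalues (Theorem \ref{t:index}). We then say that $\cC$ has \emph{bounded index}. In this case the algorithm also outputs an SDC extension.
\item[(c)] $d$ is any fixed number, $C_1$ is nonsingular of any signature, and the matrix $C_2C_1^{-1}C_3-C_3C_1^{-1}C_2$ has rank at least $2d$ (Theorem \ref{t:tight}).
\end{itemize}
For $d\ge2$ we do not settle the collections outside (b) and (c). For these too, however, the problem reduces to $m\le2d+3$ (Theorem \ref{t:reduce}).

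Section 2 removes the dependence on $m$. Section 3 treats collections of bounded index, and Section 4 those of arbitrary index. Section 5 returns to QCQP.

\section{The $d$-RSDC problem of a large collection}

The plan of this section is as follows. We first express the $d$-RSDC property through sums of squares. We then show that any $n+d$ squares that serve for $2d+2$ well-chosen combinations of a $d$-RSDC collection serve for all of it.

For $x\in\R^m$ put $C(x)=\sum_ix_iC_i$. A \emph{representation of length $N$} of $\cC$ is an identity
\begin{equation}\label{rep}
C(x)=\sum_{j=1}^N(p_j^Tx)\,v_jv_j^T\quad\text{for all }x,\qquad p_j\in\R^m,\ v_j\in\R^n.
\end{equation}
It is \emph{proper} if no $p_j$ and no $v_j$ is zero. We call $\cC$ \emph{concise} if $\bigcap_i\ker C_i=\{0\}$. In that case the $v_j$ span $\R^n$.

\begin{lem}\label{l:rep}
Let $C_i=\diag(C_i',0)$, where $\cC'=\{C_i'\}$ is concise of order $n'\ge1$. The following are equivalent:
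\begin{itemize}
\item[(i)] $\cC$ is $d$-RSDC;
\item[(ii)] $\cC'$ has a representation of length at most $n'+d$;
\item[(iii)] $\cC'$ has a proper representation of length exactly $n'+d$.
\end{itemize}
\end{lem}
\begin{proof}
An SDC extension gives a representation of $\cC$ of length $n+d$ whose vectors span $\R^n$. Choose $n-n'$ of them spanning a complement of $\R^{n'}\times\{0\}$, and let $\Pi$ project onto $\R^{n'}\times\{0\}$ along that complement. Then $\Pi C_i\Pi^T=C_i$ and $\Pi$ annihilates the chosen vectors, so (i) implies (ii). To pass from (ii) to (iii), delete the zero terms and split one term into equal parts. Given (iii), append $d$ rows to the matrix $(v_1,\ldots,v_{n'+d})$ to obtain a nonsingular $R$. Then
\begin{equation}\label{ext}
\hat C(x)=R\,\diag(p_1^Tx,\ldots,p_{n'+d}^Tx)\,R^T
\end{equation}
defines an SDC extension of $\cC'$. Inserting zero rows and columns gives (i).
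\end{proof}

The common kernel can be split off by a rational congruence. From now on we therefore assume that \emph{$\cC$ is concise}.

A finite multiset of nonzero vectors is \emph{connected} if it cannot be divided into two nonempty parts whose spans meet only in $0$. By repeated division, every such multiset is a union of connected parts whose spans form a direct sum.

\begin{lem}[Lovitz and Petrov {\cite[Theorem 4]{LP}}]\label{l:LP}
Let $E=\{a_j\otimes b_j\otimes c_j\}$ be a connected multiset of at least two nonzero product tensors. If the $a_j$, the $b_j$ and the $c_j$ span spaces of dimensions $d_1,d_2,d_3$, then $\dim\spn E\ge d_1+d_2+d_3-2$.
\end{lem}

For the rest of this section, $k=2d+2$. Given a proper representation \eqref{rep} of length $n+d$, call $x_1,\ldots,x_k\in\R^m$ \emph{faithful} if the map
\[
\pi:\R^m\to\R^k,\qquad \pi p=(x_1^Tp,\ldots,x_k^Tp)^T,
\]
is injective on every subspace spanned by at most $k$ of the $p_j$. The representation is unknown to us, but a faithful tuple can always be found in a fixed list. Put $\xi(t)=(1,t,\ldots,t^{m-1})^T$.

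\begin{lem}\label{l:grid}
Let $\Gamma\subset\R$ have $m(n+d+1)^k$ elements. For every proper representation of length $n+d$, there are $t_1,\ldots,t_k\in\Gamma$ such that $\xi(t_1),\ldots,\xi(t_k)$ are faithful and $p_j^T\xi(t_1)\ne0$ for all $j$.
\end{lem}
\begin{proof}
If $p_{j_1},\ldots,p_{j_s}$ are independent and $1\le s\le k$, then $\det\big(p_{j_b}^T\xi(t_a)\big)_{a,b\le s}$ is a nonzero polynomial of degree less than $m$ in each $t_a$. There are at most $(n+d+1)^k$ such index sets. The product of the determinants has degree less than $|\Gamma|$ in each variable, so it is nonzero at some point of $\Gamma^k$.
\end{proof}

\begin{thm}\label{t:lift}
Let $x_1,\ldots,x_k$ be faithful for a proper representation of $\cC$ of length $n+d$, and put $S_a=C(x_a)$. Take any representation
\[
S_a=\sum_l q_{la}\,w_lw_l^T\quad(a=1,\ldots,k),\qquad q_l=(q_{l1},\ldots,q_{lk})^T,
\]
of length at most $n+d$. Then there is a function $\psi:\R^k\to\R^m$, with $\psi(cq)=c\psi(q)$ for all real $c$, such that
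\[
C(x)=\sum_l\big(\psi(q_l)^Tx\big)\,w_lw_l^T\quad\text{for all }x\in\R^m.
\]
Moreover, $\{S_1,\ldots,S_k\}$ is concise.
\end{thm}
\begin{proof}
Discard the terms with $q_l=0$ or $w_l=0$. The tensors $\pi p_j\otimes v_j\otimes v_j$ and $-q_l\otimes w_l\otimes w_l$ are nonzero, sum to zero, and number at most $2n+2d$. Divide them into connected parts $E_c$ whose spans form a direct sum. Each part sums to zero, so $|E_c|\ge2$ and $\dim\spn E_c\le|E_c|-1$.

Let $U_c\subset\R^k$ be the span of the first factors in $E_c$, and let $n_c$ be the dimension of the span of the second factors. Lemma \ref{l:LP} gives $|E_c|\ge2n_c+\dim U_c-1$. Since the $v_j$ span $\R^n$, we have $\sum_cn_c\ge n$. Hence
\begin{equation}\label{budget}
\sum_c(\dim U_c-1)\le2d.
\end{equation}
As long as two parts have $U_c\cap U_{c'}\ne\{0\}$, merge them. This preserves \eqref{budget}, and every part still sums to zero. At the end, distinct spaces $U_c$ meet only in $0$, and each has dimension at most $2d+1$.

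Let $P_c$ be the span of the $p_j$ that occur in $E_c$. Then $\pi P_c\subset U_c$. By faithfulness, no $2d+2$ of these $p_j$ are independent, and consequently $\pi$ is injective on $P_c$. Choose a linear map $\iota_c:U_c\to\R^m$ with $\iota_c\pi p=p$ for $p\in P_c$. Define $\psi=\iota_c$ on each $U_c$, and $\psi=0$ elsewhere. Applying $\iota_c$ to the first factor of the vanishing sum over $E_c$ gives
\[
\sum_{j\text{ in }E_c}p_j\otimes v_j\otimes v_j=\sum_{l\text{ in }E_c}\psi(q_l)\otimes w_l\otimes w_l.
\]
Summation over $c$ proves the first claim.

Finally, suppose $S_ay=0$ for all $a$. Projecting the $v_j$ orthogonally onto $y^\perp$ gives a representation of the $S_a$ with all vectors in $y^\perp$. By the first claim $C_iy=0$ for all $i$, so $y=0$.
\end{proof}

For $d=0$, Theorem \ref{t:lift} corresponds to the two-matrix principle of \cite{HK}. Conditions (N1) and (N2) involve three matrices at a time, and the next theorem extends this feature to every $d$.

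\begin{thm}\label{t:reduce}
Fix $d$. In polynomial time one can either conclude that $\cC$ is not $d$-RSDC, or list concise collections, each of at most $2d+3$ rational combinations of the $C_i$, such that $\cC$ is $d$-RSDC if and only if all the listed collections are.
\end{thm}
\begin{proof}
If $\cC$ is $d$-RSDC, then by Lemma \ref{l:grid} the matrix $\hat C(\xi(t))$ in \eqref{ext} is nonsingular for some $t\in\Gamma$. Its leading block $C(\xi(t))$ then has nullity at most $d$. We search for a $t$ with this last property and reject if there is none. Adding at most $d$ of the $C_i$ to $C(\xi(t))$ gives a concise collection. By placing these matrices in front and renumbering, we may assume that $\cC^{(i)}=\{C_1,\ldots,C_i\}$ is concise for $d+1\le i\le m$.

List $\cC^{(d+1)}$. For each $d+1\le i<m$, and each tuple $(t_1,\ldots,t_k)$ in the grid of Lemma \ref{l:grid} for $\cC^{(i)}$, form the corresponding combinations $S_1,\ldots,S_k$ of $\cC^{(i)}$. List $\{S_1,\ldots,S_k,C_{i+1}\}$ if it is concise.

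If $\cC$ is $d$-RSDC, so is every listed collection. For the converse, assume inductively that $\cC^{(i)}$ is $d$-RSDC, and take a faithful tuple from the grid. By Theorem \ref{t:lift}, $\{S_1,\ldots,S_k,C_{i+1}\}$ is concise, so it is listed. It therefore has a representation with at most $n+d$ vectors $w_l$. By the same theorem, $C_1,\ldots,C_i$ lie in the span of the $w_lw_l^T$. So does $C_{i+1}$, and thus $\cC^{(i+1)}$ is $d$-RSDC.
\end{proof}

\section{The $d$-RSDC problem of a collection of bounded index}

Even for a bounded number of matrices, imposing (N2) on an unknown extension gives about $n^2$ quadratic equations, and (N1) must be imposed as well. We shall show that, apart from a bounded number of equations, the whole system becomes linear once a bounded number of parameters is given. Such systems can be solved in polynomial time.

Let $S_1,\ldots,S_k\in\cS^n$ be rational, where $k\ge2$ is now arbitrary. After a rational congruence, $S_1=\diag(G,0_z)$ with $G$ nonsingular of order $n_0=n-z$. Put $e=z+d$. An extension of order $n+d$ is \emph{normalized} if
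\begin{equation}\label{blocks}
\hat S_1=\begin{pmatrix}G&0\\0&H\end{pmatrix},\qquad
\hat S_i=\begin{pmatrix}A_i&B_i\\B_i^T&D_i\end{pmatrix}\quad(2\le i\le k),
\end{equation}
where $z\le d$ and
\[
H=\diag\left(\begin{pmatrix}0&I_z\\I_z&0\end{pmatrix},\,I_a,\,-I_{d-z-a}\right)\quad\text{for some }0\le a\le d-z.
\]
Thus $e\le2d$ and $H^{-1}=H$. The matrix $A_i$, the first $z$ columns of $B_i$, and the leading $z\times z$ block of $D_i$ are \emph{prescribed} by $S_i$. The matrices
\[
\Omega_{ij}=A_jG^{-1}A_i-A_iG^{-1}A_j\qquad(2\le i,j\le k)
\]
are therefore known. The equations in the next lemma are the usual ones for commuting extensions \cite{St,DST,Ko}, adapted to an indefinite and possibly singular $S_1$.

\begin{lem}\label{l:normal}
Every extension with $\hat S_1$ nonsingular can be normalized by changing only the last $d$ basis vectors. A normalized extension satisfies {\rm(N2)} if and only if, for $2\le i,j\le k$,
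\begin{align}
B_iHB_j^T-B_jHB_i^T&=\Omega_{ij},\label{E1}\\
A_iG^{-1}B_j+B_iHD_j&=A_jG^{-1}B_i+B_jHD_i,\label{E2}\\
B_i^TG^{-1}B_j+D_iHD_j&=B_j^TG^{-1}B_i+D_jHD_i.\label{E3}
\end{align}
\end{lem}
\begin{proof}
The $\hat S_1$-orthogonal complement of the first $n_0$ basis vectors is nondegenerate and has dimension $e$. The next $z$ basis vectors span a totally isotropic subspace of it. Complete them to $z$ hyperbolic pairs, which forces $z\le d$, and choose an orthogonal basis with squares $\pm1$ for the rest. This gives \eqref{blocks}. The three equations are the blocks of $\hat S_i\hat S_1^{-1}\hat S_j=\hat S_j\hat S_1^{-1}\hat S_i$.
\end{proof}

Among these equations, only \eqref{E1} is both large and quadratic in $B=(B_2,\ldots,B_k)$. We linearize it by guessing a row basis of $B$, a way of reducing variables that is familiar from nonnegative matrix factorization \cite{AGKM}. Let $\Omega_{ij}[J]$ denote the columns of $\Omega_{ij}$ indexed by $J$.

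\begin{lem}\label{l:linear}
The equations \eqref{E1} hold if and only if there are a set $J\subset\{1,\ldots,n_0\}$ of size $r\le(k-1)e$ and matrices $Y\in\R^{n_0\times r}$, $\Theta_i\in\R^{r\times e}$ such that $B_i=Y\Theta_i$ and
\begin{equation}\label{lin}
Y(\Theta_iH\Theta_j^T-\Theta_jH\Theta_i^T)=\Omega_{ij}[J],\qquad \Omega_{ij}[J]\,Y^T=\Omega_{ij}
\end{equation}
for all $i,j$.
\end{lem}
\begin{proof}
When $B_i=Y\Theta_i$, the left side of \eqref{E1} is $Y(\Theta_iH\Theta_j^T-\Theta_jH\Theta_i^T)Y^T$. So \eqref{lin} implies \eqref{E1}. Conversely, let $J$ index a row basis of $B$, let $\Theta_i$ consist of the rows $J$ of $B_i$, and let $Y$ express all rows of $B$ in this basis. The columns $J$ of \eqref{E1} give the first equation of \eqref{lin}. Substituting it into \eqref{E1} gives the second.
\end{proof}

Next we replace (N1) by equations. As in the theory of Pontryagin spaces, only the negative directions of $\hat S_1$ need a certificate.

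\begin{lem}\label{l:neg}
Let $\hat S_1$ be nonsingular with exactly $\nu$ negative eigenvalues, and suppose $\{\hat S_i\}$ satisfies {\rm(N2)}. Then $\{\hat S_i\}$ is SDC if and only if there are a real matrix $W$ with $\nu$ columns and real diagonal matrices $\Lambda_i$ such that
\begin{equation}\label{neg}
\hat S_iW=\hat S_1W\Lambda_i\quad(2\le i\le k),\qquad W^T\hat S_1W=-I_\nu.
\end{equation}
\end{lem}
\begin{proof}
Given a diagonalizing congruence, scale its columns so that $\hat S_1$ takes the values $\pm1$ on them. The columns with value $-1$ form $W$.

Conversely, by \eqref{neg} every $W^T\hat S_iW$ is diagonal, and $V_+=\ker(W^T\hat S_1)$ is orthogonal to the columns of $W$ for every $\hat S_i$. The space $V_+$ is complementary to the span of these columns, and $\hat S_1$ is positive definite on it. The operators $\hat S_1^{-1}\hat S_i$ preserve $V_+$, are self-adjoint for $\hat S_1$, and commute by (N2). The spectral theorem gives a common $\hat S_1$-orthonormal eigenbasis of $V_+$. Together with the columns of $W$, it diagonalizes all $\hat S_i$.
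\end{proof}

\begin{lem}[Grigoriev and Pasechnik {\cite[Theorem 1.2]{GP}}]\label{l:GP}
Let $Q_1,\ldots,Q_c$ be integer polynomials of degree at most two in $M$ variables, and let $\Phi$ be an integer polynomial of degree at most $\delta$ in $c$ variables. One can compute a finite set meeting every connected component of the real zero set of $\Phi(Q_1,\ldots,Q_c)$ with $(\delta M)^{O(c)}$ integer operations, on numbers whose bit size is $(\delta M)^{O(c)}$ times that of the input. The coordinates of each point are given as rational functions of one real algebraic number of degree $(\delta M)^{O(c)}$.
\end{lem}

We can now prove the first algorithmic result.

\begin{thm}\label{t:index}
Fix $d$ and $\kappa$. Suppose $C_1$ has at most $\kappa$ nonpositive eigenvalues. Then one can decide in polynomial time whether $\cC$ is $d$-RSDC and, if it is, compute an SDC extension of order $n+d$ with entries in a real number field. The exponent of the running time is polynomial in $d+\kappa$.
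\end{thm}
\begin{proof}
\emph{Step 1: choice of $k=2d+2$ matrices.} Scale the $C_i$ to integer matrices and take an integer $L\ge\sum_i\|C_i\|_2$ of polynomial bit size. The product of the nonzero eigenvalues of $C_1$ is a nonzero integer, so each has absolute value at least $L^{1-n}$. For $0<t<L^{-n}$ we have $\|C(\xi(t))-C_1\|_2<L^{1-n}$. Hence $C(\xi(t))$ has at least $n-\kappa$ positive eigenvalues. Take the set $\Gamma$ of Lemma \ref{l:grid} to consist of equally spaced rationals in this interval. We run Steps 2 and 3 for each $(t_1,\ldots,t_k)\in\Gamma^k$, with $S_a=C(\xi(t_a))$.

\emph{Step 2: an extension of $S_1,\ldots,S_k$.} We find a normalized SDC extension whenever one exists. Skip the tuple if $z>d$. Otherwise enumerate the at most $d+1$ matrices $H$ and the polynomially many sets $J$ of Lemma \ref{l:linear}. The number $\nu$ of negative eigenvalues of $\diag(G,H)$ is then known, and $\nu\le\kappa+d$.

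Substitute $B_i=Y\Theta_i$, and split $W$ into its first $n_0$ rows $W'$ and its last $e$ rows $W''$. Divide the unknowns into
\[
\theta=\big((\Theta_i,D_i,\Lambda_i)_{i\ge2},\,W''\big)\qquad\text{and}\qquad \eta=(Y,W').
\]
The number of coordinates of $\theta$ is polynomial in $d+\kappa$. By Lemmas \ref{l:normal}--\ref{l:neg}, we must solve two groups of equations.

The first group consists of the prescribed entries of $B_i$ and $D_i$, the equations \eqref{E2} and \eqref{lin}, and
\[
A_iW'+Y\Theta_iW''=GW'\Lambda_i.
\]
These equations are affine in $\eta$, with coefficients of degree at most two in $\theta$. The sum of the squares of their residuals is therefore
\[
\sum_{|\mu|\le4}\theta^\mu Q_\mu(\eta),\qquad \deg Q_\mu\le2.
\]
The number of polynomials $Q_\mu$ is polynomial in $d+\kappa$, however many equations there are.

The second group consists of \eqref{E3} and
\[
\Theta_i^TY^TW'+D_iW''=HW''\Lambda_i,\qquad W'^TGW'+W''^THW''=-I_\nu.
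\]
These are equations of degree at most three in $\theta$ and in the entries of the three matrices $Y^TG^{-1}Y$, $Y^TW'$ and $W'^TGW'$. The sizes of these matrices are polynomial in $d+\kappa$, and their entries are quadratic in $\eta$.

The sum of all squared residuals is thus a polynomial of degree at most six in the coordinates of $\theta$, the $Q_\mu$, and the entries of those three matrices. Lemma \ref{l:GP} finds a real zero, if there is one, within the stated time. This zero gives an SDC extension $\{\hat S_a\}$ over a real number field $\mathbb F$ of polynomial degree.

\emph{Step 3: return to $\cC$.} Let $\mathcal A$ be the real algebra generated by $I$ and the matrices $Z_a=\hat S_1^{-1}\hat S_a$. It is spanned by the polynomially many monomials in $Z_2,\ldots,Z_k$ with all exponents below $n+d$. For each $i$, solve a linear system over $\mathbb F$ to look for $X_i\in\mathcal A$ such that $\hat S_1X_i$ has leading block $C_i$. If all $m$ systems are solvable, output $\hat C_i=\hat S_1X_i$. If no tuple produces an output, reject.

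To check this step, write $\hat S_a=R\,\diag_l(q_{la})\,R^T$ with $R$ nonsingular. All $q_{l1}$ are nonzero, and $Z_a=R^{-T}\diag_l(q_{la}/q_{l1})R^T$. By interpolation, the elements of $\hat S_1\mathcal A$ are exactly the matrices
\begin{equation}\label{alg}
R\,\diag_l\big(q_{l1}f(q_l/q_{l1})\big)\,R^T,
\end{equation}
where $f:\R^k\to\R$ is an arbitrary function. Hence every output is an SDC extension.

Conversely, suppose $\cC$ is $d$-RSDC, and consider a tuple supplied by Lemma \ref{l:grid}. For it, \eqref{ext} gives an SDC extension with $\hat S_1$ nonsingular. So Step 2 finds some SDC extension, possibly a different one. Apply Theorem \ref{t:lift} to the extension found, with $w_l$ the first $n$ coordinates of the $l$th column of $R$. Taking $f$ in \eqref{alg} to be the $i$th coordinate of $\psi$ gives a matrix with leading block $C_i$. Thus Step 3 succeeds.
\end{proof}

\section{The $d$-RSDC problem of a collection of arbitrary index}

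When the index is unbounded, the certificate of Lemma \ref{l:neg} is too large. We try instead to confine the columns of $B$ to a known space of bounded dimension. For $d=1$ we shall see that this succeeds unless $\cC$ is the direct sum of an SDC collection and a collection spanned by two matrices, and we treat that case separately.

By a \emph{bounded sentence} we mean a first-order sentence over $\R$ with a bounded number of variables and of atomic formulas, of the following kind. Each atomic formula is a linear equation or inequality between ranks of matrices. Each matrix is built from given rational matrices and the variables by a bounded number of sums, products (also by scalars), transposes, block formations and Moore--Penrose inverses $M\mapsto M^+$. The orders of the matrices are not bounded.

\begin{lem}\label{l:sentence}
Bounded sentences can be decided in polynomial time.
\end{lem}
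\begin{proof}
The rank of $M$ is determined by which coefficients of $\det(tI-M^TM)$ vanish. If this polynomial is $t^a(c-t\,h(t))$ with $c\ne0$, then $M^+=c^{-1}h(M^TM)M^T$. There are polynomially many ways to assign ranks to the matrices that occur. For each assignment, the entries of these matrices are rational functions of boundedly many variables, of polynomial degree and bit size, computable in polynomial time. We obtain an equivalent ordinary sentence of polynomial size in a bounded number of variables. Such sentences are decidable in polynomial time \cite{BPR}.
\end{proof}

Bounded sentences can express equalities of matrices. They can refer to kernels, and restrict forms to them, through the projectors $I-M^+M$. They can also say that $Z$ is diagonalizable over $\R$: for all $\alpha$ and all $\beta\ne0$, the matrix $(Z-\alpha I)^2+\beta^2I$ is nonsingular and $\rank(Z-\alpha I)^2=\rank(Z-\alpha I)$. A concise SDC collection has a nonsingular combination. By the criterion (N1)--(N2) of \cite{NNLS}, the SDC property of a concise collection of boundedly many matrices is therefore expressible.

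Given an integer vector $x$, use the notation of Section 3 with $k=m+1$, $S_1=C(x)$ and $S_{i+1}=C_i$. Let $K\subset\R^{n_0}$ be the span of the prescribed columns of the $B_i$ and the columns of all $\Omega_{ij}$. This space is known. By \eqref{E1}, it lies in the column space of $B$ for every normalized SDC extension. We call such an extension \emph{anchored at $x$} if the two spaces are equal.

\begin{lem}\label{l:anchor}
For fixed $m$ and $d$, the existence of an extension anchored at a given $x$ can be decided in polynomial time.
\end{lem}
\begin{proof}
If $z>d$ or $\dim K>me$, there is none. Otherwise, write the columns of $B$ in a basis of $K$. For each $H$, the matrices \eqref{blocks} then depend on a bounded number of unknowns, and Lemma \ref{l:sentence} applies.
\end{proof}

As a first application, we treat the case in which Strassen's commutator bound \cite{St} leaves no slack. The observation that the commutator then reveals the columns of $B_i$ and $B_j$ is taken from \cite[Lemma 3]{Ko}. The algorithm there needs three commutators of full rank and further conditions on their ranges. For fixed $d$, one commutator is enough.

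\begin{thm}\label{t:tight}
Fix $d$. Suppose $C_1$ is nonsingular and
\[
\rank(C_2C_1^{-1}C_3-C_3C_1^{-1}C_2)\ge2d.
\]
Then one can decide in polynomial time whether $\cC$ is $d$-RSDC.
\end{thm}
\begin{proof}
Apply Theorem \ref{t:reduce} and add $C_1,C_2,C_3$ to each listed collection. The equivalence in that theorem is unaffected, so we may assume that $m$ is bounded. Put $\Delta=2n+d+2dn$. By Lemma \ref{l:anchor}, it suffices to show that a $d$-RSDC collection has an extension anchored at some $x\in\{0,\ldots,\Delta\}^m$.

Take a proper representation of length $n+d$. By hypothesis, some minor of order $2d$ of
\[
C_2\operatorname{adj}(C(x))C_3-C_3\operatorname{adj}(C(x))C_2
\]
is a nonzero polynomial in $x$. Its product with $\det C(x)\prod_jp_j^Tx$ has degree at most $\Delta$, so it is nonzero at some point $x$ of the grid. Normalize the extension \eqref{ext} for this $x$. Then $z=0$, and some $\Omega_{ij}$ has rank at least $2d$.

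By \eqref{E1}, the $2d$ columns of $(B_i,B_j)$ are independent and lie in $K$. For $y\perp K$ and any $l$, we get $0=\Omega_{il}y=B_iHB_l^Ty$, and hence $B_l^Ty=0$. The extension is anchored.
\end{proof}

We now take $d=1$ and begin with pairs. The next lemma is a congruence analogue of a case of the formula for the tensor rank of a pencil \cite{Ja}. Its last step extends the eigenvalue placement used in \cite{WJ} for simple spectra.

\begin{lem}\label{l:pair}
A concise pair $\{T_0,T_1\}\subset\cS^n$ is $1$-RSDC if and only if
\begin{itemize}
\item[(P1)] $\dim_{\mathbb C}\ker(T_1-\lambda T_0)\le1$ for every nonreal $\lambda$, and
\item[(P2)] for every real $(\alpha,\beta)\ne(0,0)$, the form $-\beta T_0+\alpha T_1$, restricted to $\ker(\alpha T_0+\beta T_1)$, has nullity at most one.
\end{itemize}
\end{lem}
\begin{proof}
A proper representation of length $n+1$ exhibits the pair as the restriction, to a hyperplane $\gamma^\perp\subset\R^{n+1}$, of diagonal forms $\hat T_0,\hat T_1$ with no common zero on the diagonal. For nonreal $\lambda$, the matrix $\hat T_1-\lambda\hat T_0$ is nonsingular. This gives (P1).

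For (P2), put $M=\alpha\hat T_0+\beta\hat T_1$. The form $-\beta\hat T_0+\alpha\hat T_1$ is nondegenerate on $\ker M$. The kernel in (P2) is $N=\{y\in\gamma^\perp:My\in\R\gamma\}$. If $\gamma$ is not in the range of $M$, then $N$ is a hyperplane of $\ker M$. Otherwise $\ker M\subset\gamma^\perp$, and $\ker M$ has codimension at most one in $N$. In both cases the nullity on $N$ is at most one.

For the converse we use the real canonical form \cite[Theorem 9.2]{LR}. A concise pair is congruent to a direct sum of blocks of three kinds:
\begin{itemize}
\item regular blocks with one elementary divisor, at a real or infinite eigenvalue;
\item regular blocks with two elementary divisors over $\mathbb C$, at conjugate nonreal eigenvalues;
\item singular blocks of order $2\varepsilon+1\ge3$, with quadratic forms $2\sum_{i=0}^{\varepsilon-1}u_iw_i$ and $2\sum_{i=0}^{\varepsilon-1}u_iw_{i+1}$.
\end{itemize}
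The two nullities in (P1) and (P2) are additive over blocks. A block of the first kind and of order at least two contributes one to (P2) at its eigenvalue. A block of the second kind contributes one to (P1) at its eigenvalues. A singular block contributes one to both, at every point. Hence, apart from blocks of order one, there is either a single singular block or a family of regular blocks with disjoint spectra. In each case we must represent this part with one extra square.

For a singular block, put $u(t)=\sum_iu_it^i$ and make the Vandermonde substitution $w_i=\sum_{c=1}^{\varepsilon+1}c^i\tilde w_c$. The forms become $2\sum_cu(c)\tilde w_c$ and $2\sum_cc\,u(c)\tilde w_c$. They are combinations of the $2\varepsilon+2$ squares $(u(c)\pm\tilde w_c)^2$.

Now consider regular blocks with disjoint spectra, of total order $s\ge2$. After a real change of basis of the pencil, $T_0$ is nonsingular and $T_0^{-1}T_1$ is cyclic. Identify the space with $\R[t]/(\chi)$, where $\deg\chi=s$, so that $T_0^{-1}T_1$ is multiplication by $t$. This operator is self-adjoint for $T_0$, so $T_i(y,y)=\varphi(t^iy^2)$ for $i=0,1$, with a linear functional $\varphi$. By residue duality there is a real polynomial $g$ with
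\[
\varphi(f)=\sum_{\chi(\lambda)=0}\operatorname{Res}_\lambda\frac{fg}{\chi},
\]
and $g$ is coprime to $\chi$ because $T_0$ is nonsingular.

Choose a real polynomial $F$ of degree $s+1$, coprime to $\chi$ and with $s+1$ distinct real roots, such that $Fg>0$ at every real root of $\chi$. To do so, place one root between each two consecutive real roots of $\chi$ at which $g$ has opposite signs. Place the remaining roots to the right of all real roots of $\chi$, and choose the overall sign. A unit of $\R[t]/(\chi)$ that is positive at the real roots of $\chi$ is a square, by the Chinese remainder theorem and Hensel lifting. So $Fg\equiv h^2\pmod\chi$ for a real polynomial $h$.

Let $\tilde y$ be the remainder of $hy$ modulo $\chi$. At the roots of $\chi$, the function $t^i\tilde y^2/(F\chi)$ has the same residues as $t^iy^2g/\chi$. It is $O(t^{-2})$ at infinity, so its residues sum to zero. Therefore
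\[
T_i(y,y)=-\sum_{F(\lambda)=0}\frac{\lambda^i}{F'(\lambda)\chi(\lambda)}\,\tilde y(\lambda)^2\qquad(i=0,1).
\]
Each $\tilde y(\lambda)$ is a real linear form in $y$, so this is a representation of length $s+1$.
\end{proof}

For a subspace $P\subset\R^m$, define
\[
V_1(P)=\bigcap_{x\perp P}\ker C(x),\qquad
V_2(P)=\{y:\ y^TC_iy'=0\text{ for all }i\text{ and all }y'\in V_1(P)\}.
\]

\begin{lem}\label{l:dich}
The collection $\cC$ is $1$-RSDC if and only if at least one of the following holds.
\begin{itemize}
\item[(A)] It has an extension of order $n+1$ anchored at some $x\in\{0,\ldots,2n+1\}^m$.
\item[(B)] There is $P=\spn\{f,g\}$ such that $\R^n=V_1(P)\oplus V_2(P)$, the restriction of $\cC$ to $V_2(P)$ is SDC, and the restriction of $\{C(f),C(g)\}$ to $V_1(P)$ satisfies {\rm(P1)} and {\rm(P2)}.
\end{itemize}
\end{lem}
\begin{proof}
Condition (A) is clearly sufficient. Under (B), the two summands are orthogonal for every $C_i$, so both restrictions of $\cC$ are concise. On $V_1(P)$, every $C_i$ is a combination of $C(f)$ and $C(g)$. Lemma \ref{l:pair} then gives a representation of total length at most $n+1$.

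Conversely, take a proper representation of length $n+1$. Up to scale, there is a unique nontrivial relation $\sum_j\gamma_jv_j=0$. Identify $\R^n$ with $\gamma^\perp\subset\R^{n+1}$ by $y\mapsto(v_j^Ty)_j$. Then $C(x)$ is the restriction of $\hat C(x)=\diag_j(p_j^Tx)$. Put
\[
P=\spn\{p_j:\gamma_j\ne0\}.
\]

\emph{Case 1: $\dim P\le2$.} Let $V_1'$ consist of the vectors of $\gamma^\perp$ supported on $\{j:p_j\in P\}$, and let $V_2'$ consist of all vectors supported on the other indices. Then $\gamma^\perp=V_1'\oplus V_2'$. The summands are orthogonal for all the forms, and the forms are diagonal on $V_2'$. Every $C(x)$ with $x\perp P$ annihilates $V_1'$, and a generic one is nonsingular on $V_2'$. Hence $V_1(P)=V_1'$. Also $V_2(P)\supset V_2'$, and $V_2(P)\cap V_1'=\{0\}$ by conciseness. Hence $V_2(P)=V_2'$. The restriction to $V_1'$ has a representation of length $\dim V_1'+1$, so Lemma \ref{l:pair} gives (B).

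\emph{Case 2: $\dim P\ge3$.} Choose $x$ such that all $p_j^Tx\ne0$, and such that $\det C(x)\ne0$ unless this determinant vanishes identically. We only have to avoid the zeros of a nonzero polynomial of degree at most $2n+1$, so $x$ can be taken from the grid in (A). The vector $\rho=(\gamma_j/p_j^Tx)_j$ spans the $\hat S_1$-orthogonal complement of $\gamma^\perp$. Since $\hat C(x')\rho=(\rho_jp_j^Tx')_j$, the vectors $\hat S_1\rho,\ldots,\hat S_k\rho$ span a space of dimension $\dim P\ge3$. This remains true after we normalize the extension, and then $z\in\{0,1\}$.

If $z=0$, we may scale $\rho$ to be the last basis vector. Each $B_i$ is one column $b_i$, and
\[
\hat S_1\rho=(0;\pm1),\qquad \hat S_i\rho=(b_i;D_i).
\]
So the $b_i$ span a space of dimension at least two. In this case we put $a_i=b_i$.

If $z=1$, we may scale $\rho$ to be the $n$th basis vector, which spans $\ker S_1$. Write $B_i=(a_i,b_i)$, where $a_i\in K$ is prescribed. By the choice of $x$, every combination of the $C_i$ is singular. Since $\det(S_1+tS_i)=t\,(S_i)_{nn}\det G+O(t^2)$, we have $(S_i)_{nn}=0$. Hence
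\[
\hat S_1\rho=(0;0;1),\qquad \hat S_i\rho=(a_i;0;*),
\]
and the $a_i$ span a space of dimension at least two.

Let $y\perp K$. For either value of $z$, the identity $\Omega_{ij}y=0$ and \eqref{E1} give
\[
(b_j^Ty)\,a_i=(b_i^Ty)\,a_j\qquad\text{for all }i,j.
\]
Taking $a_i$ and $a_j$ independent, we find $b_i^Ty=0$. Keeping this $i$ and letting $j$ vary, we find $b_j^Ty=0$ for all $j$. Thus every column of $B$ lies in $K$, which is (A).
\end{proof}

This brings us to the result that needs no hypothesis on the collection.

\begin{thm}\label{t:one}
For arbitrary rational symmetric matrices $C_1,\ldots,C_m$, one can decide in polynomial time whether they are SDC and whether they are $1$-RSDC.
\end{thm}
\begin{proof}
By Lemma \ref{l:rep} and Theorem \ref{t:reduce}, we may assume that $\cC$ is concise and $m\le5$. The SDC property is then a bounded sentence. For $d=1$ we use Lemma \ref{l:dich}. Condition (A) needs at most $(2n+2)^5$ calls to Lemma \ref{l:anchor}.

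Condition (B) is a bounded sentence, with the coordinates of $f$ and $g$ among its variables. Indeed, the orthogonal projectors onto $P^\perp$, $V_1(P)$ and $V_2(P)$ are obtained one after another as projectors onto kernels. The direct sum condition and (P2) are conditions on ranks. So is (P1), once a complex matrix is written as a real block matrix. The SDC property on $V_2(P)$ is expressed as explained after Lemma \ref{l:sentence}, with Moore--Penrose inverses in place of inverses. Lemma \ref{l:sentence} completes the proof.
\end{proof}

\begin{rem}
Singular collections behave differently for $d=0$ and $d=1$. A concise SDC collection always has a nonsingular combination. By contrast, for $m\ge2$ consider the forms $u_iw_i$, $i=1,\ldots,m$, on the hyperplane $u_1+\cdots+u_m=0$ of $\R^{2m}$. They are concise and $1$-RSDC. Yet all their combinations are singular, since they vanish on a subspace of dimension $m$ in a space of dimension $2m-1$. This is why the case $z=1$ in Lemma \ref{l:dich} is needed.
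\end{rem}

\section{Implications of $d$-RSDC in Quadratic Optimization}

Consider the problem
\[
\begin{array}{lll}
{\rm(QCQP)}\qquad&\min&y^TC_1y+c_1^Ty\\
&{\rm s.t.}&y^TC_iy+c_i^Ty\le\beta_i,\quad i=2,\ldots,m,
\end{array}
\]
where $\cC$ is concise and has a representation \eqref{rep} of length $n+d$. Put $u_j=v_j^Ty$. The map $y\mapsto u$ is an isomorphism onto a subspace $\{u:Eu=0\}$, where $E$ has $d$ rows. Rewriting the linear terms as $\tilde c_i^Tu$ gives the equivalent separable problem
\[
\begin{array}{ll}
\min&\sum_{j=1}^{n+d}p_{j1}u_j^2+\tilde c_1^Tu\\[2pt]
{\rm s.t.}&\sum_{j=1}^{n+d}p_{ji}u_j^2+\tilde c_i^Tu\le\beta_i,\quad i=2,\ldots,m,\\[2pt]
&Eu=0.
\end{array}
\]
This reformulation was proposed by Wang and Jiang \cite{WJ}. It does not make the problem convex. It does admit the second-order cone relaxation in which $u_j^2$ is replaced by a variable $s_j\ge u_j^2$, at the price of $d$ variables and $d$ linear equations. Theorem \ref{t:one} recognizes all problems for which one variable and one equation suffice. When the objective or one constraint is strictly convex, for example in the presence of a ball or ellipsoid constraint, we can find the least $d$.

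\begin{cor}
Suppose some $C_i$ is positive definite. Let $\sigma$ be the input size, and let $d^*$ be the least $d$ for which $\cC$ is $d$-RSDC. Then $d^*$ and an SDC extension of order $n+d^*$ can be computed in time $\sigma^{(d^*+2)^{O(1)}}$.
\end{cor}
\begin{proof}
Matrices of rank one span $\cS^n$, so $d^*$ is finite. Put the definite matrix first and apply Theorem \ref{t:index} with $\kappa=0$ for $d=0,1,\ldots,d^*$.
\end{proof}

The procedure of \cite{NNLS}, applied to this extension, then gives the separable form.

Our algorithms rely on exact real algebraic computation and have large exponents, so they establish tractability rather than practical efficiency. The main question left open is whether Theorem \ref{t:one} holds for every fixed $d$. By Theorem \ref{t:reduce}, it is enough to consider $2d+3$ matrices, and Lemma \ref{l:linear} handles (N2) for any signature. What is missing is a way to impose (N1) when the index is large and the extension is not anchored.

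\end{document}
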